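# Codifference and the jumps of symmetric Lévy processes: a sharp threshold for regular Lévy densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The codifference is used to tell Lévy flights from other models of random motion. We ask whether it can certify that a process jumps. Take a symmetric Lévy process, with or without a Brownian part. Assume that its Lévy density $\nu$ is positive and continuous away from $0$, has a power-law lower bound at infinity, is regularly varying at $0$, and has $z^2\nu(z)$ monotone near $0^+$. We prove that some continuous process has the same codifference if and only if the jumps have unbounded variation. In that case the continuous process can be given all the two-time distributions of the Lévy process, so no measure of pairwise dependence separates the two. For symmetric $\alpha$-stable flights the condition is $\alpha\ge1$, but the threshold itself lies strictly below the activity of the Cauchy process. Three-time distributions always reveal the jumps.

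## 1 Introduction to the detection of jumps

The codifference was introduced as a substitute for the covariance of stable processes [1] and became a practical tool for comparing models with data [2]. Ślęzak [3] defined several variants of it for laws with a positive characteristic function. He showed that they detect non-linear dependence in mixture models, and evaluated them for Lévy processes [3, Prop. 17]. He also described a two-frequency variant which comes close to the full bivariate law [3, Remark 5]. It is natural to ask how much can be gained by continuing in this direction.

We test this on the most visible feature of a Lévy flight, its jumps. For a regular class of Lévy densities we find exactly when the codifference forces a process to jump. Within this class, whenever the classical codifference fails, so does every other functional of two observations.

The closest earlier examples come from the theory of self-similar stable processes [1, 4]. The line $t\mapsto tC$ with a Cauchy slope has the same increment distributions as the Cauchy process. For $1<\alpha<2$, a fractional Brownian motion of index $1/\alpha$ with a suitable random scale does the same for the $\alpha$-stable flight. For $\alpha<1$ there is no such example among self-similar stable processes with stationary increments [5]. These examples match the classical codifference but not the two-time laws, because their $X_s$ and $X_t-X_s$ are dependent.

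Related work includes weak Brownian motions of arbitrary order [6] and fake Brownian motions [7], where the imitated process is itself continuous. Our short argument for three times is a version of Chentsov's [8].

The construction replaces a jump by a staircase of smaller jumps. This destroys large increments at short lags, and we restore them with rare, rapidly oscillating paths. The resulting error is signed, and it is cancelled exactly by rearranging the small jumps of the process. Small jumps of density $b/z^2$, available down to size $\delta$, allow us to split a fraction of order $b\ln(1/\delta)$ of a given jump. Unbounded variation makes the sum of these fractions infinite. No Brownian noise is used.

## 2 Overview of the results

For variables with a positive joint characteristic function, [3] defines $l^\theta(X)=-2\theta^{-2}\ln\mathbb E\,e^{i\theta X}$ and
$$
s^\theta(X,Y)=\tfrac14\big(l^\theta(X+Y)-l^\theta(X-Y)\big),\qquad
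c_\pm^\theta(X,Y)=\pm\tfrac12\big(l^\theta(X)+l^\theta(Y)-l^\theta(X\mp Y)\big).
$$
Since $c_+^\theta(X,X)=l^\theta(X)$, the classical codifference $c_+^\theta(X_s,X_t)$, known for all $\theta,s,t$, determines the law of every increment.

**Definition 1 (Twin).** A process $X$ is a *twin* of $L$ if $[X_s,X_t]\overset d=[L_s,L_t]$ for all $s,t\ge0$.

A twin shares all the codifference variants of $L$, as well as its bivariate copulas and mutual informations. Throughout, $L$ is a symmetric Lévy process with $L_0=0$ and an arbitrary, possibly zero, Brownian part. Our main result is proved in Sections 3–5.

**Proposition 1 (Continuous twins).** *Let $L$ have a Lévy density $\nu$, continuous on $\mathbb R\setminus\{0\}$, such that*
$$
\nu(z)\ge \frac{\ell(|z|\wedge1)}{z^2(1+|z|)^{q}},\qquad \int_0^1\ell(x)\frac{dx}{x}=\infty, \tag{2.1}
$$
*where $q\ge0$ and $\ell$ is positive, non-decreasing and slowly varying at $0$. Then $L$ has a twin with continuous paths on $[0,\infty)$.*

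The opposite result needs no regularity.

**Proposition 2 (Jumps of bounded variation).** *Let the Lévy measure of $L$ satisfy $\int(1\wedge|z|)\,\nu(dz)<\infty$. If $X$ is càdlàg and $X_t-X_s\overset d=L_{t-s}$ for all $s<t$, then*
$$
\mathbb E\sum_{0<t\le1}f(X_t-X_{t-})=\int f\,d\nu
$$
*for every bounded continuous $f$ vanishing near $0$. In particular, $X$ cannot be continuous if $\nu\ne0$.*

*Proof.* Put $x_n=2^{-n/3}$ and $f_n(z)=(|z|-x_n)_+\wedge1$. Let $V_n$ be the sum of $f_n$ over the $2^n$ dyadic increments of $X$ on $[0,1]$. Let $N_n$ count those increments which exceed $x_n$ in modulus. From
$$
f_n(z+z')\le f_{n+1}(z)+f_{n+1}(z')+x_n\mathbf 1_{|z+z'|>x_n}
$$
we get $V_n\le V_{n+1}+x_nN_n$, hence $\sup_nV_n\le\liminf_nV_n+\sum_nx_nN_n$.

Write $L=W+L'$ with $W$ the Brownian part. Truncation and Chebyshev's inequality give
$$
P(|L_t|>x)\le P(|W_t|>x/2)+Ct\int(1\wedge z^2/x^2)\,\nu(dz).
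$$
Since $\sum_nx_n(1\wedge z^2/x_n^2)\le C(1\wedge|z|)$, the variable $\sum_n x_nN_n$ is integrable. Also
$$
\mathbb EV_n\le\int(1\wedge|z|)\,d\nu+2^nP(|W_{2^{-n}}|>x_n)
$$
is bounded. By Fatou's lemma $\sup_nV_n$ is integrable.

For large $n$ the sum of $f$ over the dyadic increments is bounded by $CV_n$. It converges pathwise to the sum over the jumps, and its mean $2^n\mathbb Ef(L_{2^{-n}})$ tends to $\int f\,d\nu$ [9, Cor. 8.9]. Dominated convergence ends the proof. ∎

**Proposition 3 (The threshold).** *Let the Lévy density $\nu$ be positive and continuous away from $0$, with $\liminf_{z\to\infty}z^q\nu(z)>0$ for some $q$. Let it be regularly varying at $0$, with $z^2\nu(z)$ monotone near $0^+$. The following are equivalent:*

- *a) $\int_{-1}^1|z|\nu(z)\,dz=\infty$;*
- *b) $L$ has a continuous twin;*
- *c) some continuous process has the same $c_+^\theta$ as $L$ for all $\theta$ and all pairs of times.*

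*Proof.* Clearly b) implies c), and c) implies a) by Prop. 2. Assume a). If $z^2\nu(z)$ is non-increasing near $0^+$, then (2.1) holds with a constant $\ell$. If it is non-decreasing, its index of regular variation is non-negative, and a) forces the index to be zero. Then (2.1) holds with $\ell(x)$ a small multiple of $y^2\nu(y)$, where $y=x\wedge x_0$ and $x_0$ is small. ∎

**Example 1 (Standard models).** The symmetric $\alpha$-stable flight, $0<\alpha<2$, has a continuous twin exactly when $\alpha\ge1$. By Prop. 2, the codifference certifies the jumps of symmetric variance gamma and compound Poisson processes, even after Brownian noise is added.

**Example 2 (Below the Cauchy process).** For $\nu(z)=z^{-2}\ln^{-\beta}(e+1/|z|)$ a continuous twin exists exactly when $\beta\le1$. If $0<\beta\le1$ and there is no Brownian part, then $L_t/t\to0$ in probability as $t\to0$. A twin therefore cannot have a finite non-zero velocity on a set of times of positive measure. This is why we use staircases rather than linear interpolation.

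**Proposition 4 (Three times suffice).** *If $\nu\ne0$, no continuous process has the three-time distributions of $L$.*

*Proof.* Suppose $X$ does. Fix $x\le1$ with $\nu(|z|>x)>0$, and take $x_m\propto2^{-m/8}$ with $\sum_{m\ge0} x_m=x/2$. Consider the event that for some $m$, some dyadic subinterval of $[0,t]$ of generation $m$ has increments larger than $x_m$ in modulus on both halves. Its probability is at most
$$
\sum_m2^m(Ct2^{-m}x_m^{-2})^2=O(t^2).
$$
Outside this event, $|X_t|>x$ produces nested dyadic intervals with increments larger than $x/2$, which contradicts continuity. So $P(|L_t|>x)=O(t^2)$, contrary to the choice of $x$. ∎

## 3 Two-time calculus for mixtures

### 3.1 Mixtures of jump processes

We work with measures on càdlàg paths $\omega:[0,1]\to\mathbb R$. Convolution means adding independent paths. The two-time laws of $\mu$ are encoded by its *transform*
$$
\hat\mu=\int e^{ik\omega(s)+i\eta(\omega(t)-\omega(s))}\,\mu(d\omega),\qquad 0\le s\le t\le1,\quad k,\eta\in\mathbb R .
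$$
We take $q$ to be an integer and put, for $0<\delta\le1$,
$$
\rho(z)=(1+|z|)^{-q-2},\qquad \nu_\delta(z)=z^{-2}\,(1\wedge|z|/\delta)^{1/4}(1+|z|)^{-q}.
$$
Note that $\rho*\rho\le C\rho$ and $\rho\le\nu_1$.

**Definition 2 (The class $\mathcal N$).** A *step measure* is a finite positive measure on paths $\sum_{i\le m}z_i\mathbf 1_{[u_i,1]}$ whose $m$-jump part has a lower semicontinuous density $f_m(u,z)$ on $\{u_1<\dots<u_m\}\times\mathbb R^m$. Its *atom* $f_0$ is the mass of the zero path.

An *intensity* is a lower semicontinuous $a(u,z)\ge0$ for which $(1\wedge z^2)a(u,z)$ and $(1\wedge|z|)|a(u,z)-a(u,-z)|$ are integrable. It defines a law $A_a$ with independent increments and transform $\exp[a]$, where, with principal values at $z=0$,
$$
[a]=\int_0^s\!\!\int(e^{ikz}-1)a\,dz\,du+\int_s^t\!\!\int(e^{i\eta z}-1)a\,dz\,du .
$$
The class $\mathcal N$ consists of mixtures, of finite total mass, of the measures $\delta_x*F*A_a$. Here $\delta_x$ is concentrated on the constant path $x$, and $F$ is a step measure with a positive atom.

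We identify densities which are equal a.e., so non-negative a.e. continuous densities are allowed. The class $\mathcal N$ is closed under mixtures and convolutions. For a function $f$, writing $f\in\mathcal N$ means that $f$ is the transform of a member of $\mathcal N$.

A *simple step* is the law of $z\mathbf 1_{[u,1]}$ with $(u,z)$ uniform on a compact rectangle $I\times Z$, where $0\notin Z$. A *box* is a convolution of simple steps with disjoint time intervals, and the empty box is $\delta_0$. By lower semicontinuity, every step measure is a countable positive combination of boxes.

**Remark 1 (Measurability).** Step measures and intensities can be coded by the weights of rational rectangles, and transforms can be compared at rational arguments. An analytic relation between standard Borel spaces has a universally measurable selector [10, Thm. 18.1]. So the representations and couplings below may be constructed separately for each component of a mixture and then integrated.

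A positive function $p$ is *admissible* if $p\asymp\rho$ and its Fourier transform $\hat p$ is supported in $[-R,R]$. We fix $R\ge1$ and such a $p$, and view $p$ as a measure on constant paths.

**Definition 3 (Order and norm).** For $Q\in\mathcal N$ write $f\le_Qf'$ if $(f'-f)Q\in\mathcal N$, and put
$$
\|f\|_Q=\inf\{C:\ \pm f\le_QC\}.
$$
If $Q$ has no factor $\hat p$, the equality of transforms is required only for $|k|\le R$. Such a $Q$ will always be multiplied by $\hat p$ in the end.

Thus $\|f\|_Q$ is the amount of the noise $Q$ needed to absorb a signed correction $f$. It is subadditive, also under integrals. Multiplying the relations $(C\pm f)Q\in\mathcal N$ and $(C'\pm f')Q'\in\mathcal N$ and adding them in pairs gives
$$
\|ff'\|_{QQ'}\le\|f\|_Q\,\|f'\|_{Q'}. \tag{3.1}
$$

**Remark 2 (Shifts).** If a signed measure $\sigma$ on constant paths has $|\sigma*p|\le Cp$, then $\|\hat\sigma\|_{\hat p}\le C$. For $\sigma$ supported in a fixed compact set, $C$ can be taken proportional to its total variation. A density bounded by $\rho$ is covered as well.

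By Fourier inversion after a smooth cut-off, this applies to every smooth Hermitian function $u(k)$, with $C$ proportional to its $C^{q+2}[-2R,2R]$ norm. In particular, if $u$ is close to $1$ in this norm, then $u\hat p$ is again the transform of an admissible function.

### 3.2 Absorbing signed corrections

Fix $\tau>0$. The first result uses the alternating sum familiar from constructions of pairwise independent variables.

**Proposition 5 (Finitely many jumps).** *Let $F$ be a signed measure on step paths starting at $0$, with a.e. continuous densities $|f_m|\le\prod_{i\le m}\rho(z_i)$ for $m\ge0$. Then $\|\hat F\|_{\exp[\tau\rho]}\le C(q,\tau)$.*

*Proof.* The compound Poisson law $\Pi=A_{\tau\rho}$ has densities $e^{-\tau\int\rho}\tau^m\prod\rho(z_i)$. Hence those of $F*\Pi$ are bounded by $(1+\tau)^m\prod\rho(z_i)$.

Let $\omega$ have $m\ge6$ jumps. For $E\subset\{1,2,3\}$, form $\omega_E$ by moving jump $2i-1$ to the time of jump $2i$ for each $i\in E$. The three moves change the path on disjoint intervals, and two times miss at least one of them. So $\sum_E(-1)^{|E|}\delta_{\omega_E}$ has zero transform, and $\omega$ may be replaced by seven signed paths with fewer jumps.

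Repeating this, we replace $\omega$ by at most $7^m$ signed paths. Each arises by cutting the jumps into at most five consecutive groups and moving every group to its last time. For fixed group sizes $m_i$, integrating out the erased times contributes at most
$$
\prod_i\frac1{(m_i-1)!}\le\frac{5^m}{(m-5)!}.
$$
Integrating out the sizes contributes at most $C^m$ times the product of $\rho$ over the merged jumps. These bounds are summable in $m$.

Thus $F*\Pi$ has the transform of a signed measure $F'$ with at most five jumps and densities bounded by $C\prod\rho(z_i)$. They are a.e. continuous by dominated convergence. For large $C'$, both $C'\Pi\pm F'$ are step measures with a positive atom. ∎

Conditioning on the initial value $x$ and using Remark 2 extends this to densities bounded by $\rho(x)\prod\rho(z_i)$, with the norm taken relative to $\hat p\exp[\tau\rho]$.

Now fix an interval $I\subset[0,1]$. Put $h=|I\cap[s,t]|/|I|$, $h_0=|I\cap[0,s]|/|I|$ and
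$$
\{f\}=h_0f(k,k)+hf(k,\eta).
$$
A *symbol* is a smooth function on $[-2R,2R]\times\mathbb R$ with $f(-k,-\eta)=\overline{f(k,\eta)}$. For a weight $W(\eta)>0$, and with $\langle\eta\rangle=(1+\eta^2)^{1/2}$, set
$$
|f|_W=\max_{i,j\le3q+6}\ \sup\frac{\langle\eta\rangle^{j}\,|\partial_k^i\partial_\eta^jf|}{W(\eta)},\qquad
\Theta_\delta(\eta)=\frac{\langle\eta\rangle}{(1+\delta\langle\eta\rangle)^{1/4}} .
$$
Leibniz's rule gives $|ff'|_{WW'}\le C|f|_W|f'|_{W'}$. Let $\chi(\eta)$ be smooth and even, equal to $0$ on $[-2R,2R]$ and to $1$ outside $[-3R,3R]$. We use two noises,
$$
Q=\hat p\,\exp[\tau\nu_1],\qquad Y=\exp[b\nu_\delta],\quad 0<b\le1 .
$$
We call $Y$ a *layer*. Constants may depend on $q,p,\tau,I$, but never on $b,\delta$ or $j$. Those written $C_q$ depend on $q$ only.

**Proposition 6 (High frequencies).** *There is $\kappa_0\in(0,1]$ with the following property. Let the symbol $\psi(\eta)$ vanish on $[-R,R]$ and satisfy $|\psi|_{\Theta_\delta}\le\kappa_0b$. Then for $j\ge1$ and $|k|\le R$,*
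$$
\Big(1\pm\frac{(h\psi)^j}{2\,j!}\Big)Y
$$
*is the transform of a probability mixture of laws $A_a$. Each of these laws, and $Y$ itself, satisfies*
$$
P(\|\omega\|_\infty>x)\le C_q\,b/x,\qquad0<x\le1. \tag{3.2}
$$

*Proof.* Put $\psi_\phi(\eta)=e^{i\phi\operatorname{sgn}\eta}\psi(\eta)$. By Prop. 12 in the Appendix,
$$
\psi_\phi(\eta)=\int(e^{i\eta z}-1)m_\phi(z)\,dz,\qquad |m_\phi|\le C\kappa_0b\,\nu_\delta .
$$
For small $\kappa_0$ the function $b\nu_\delta(z)+\mathbf 1_I(u)m_\phi(z)/|I|$ is an intensity, and its law has transform $Y\exp\{\psi_\phi\}$. For $|k|\le R$ we have $\psi_\phi(k)=0$, so expanding the exponential gives
$$
\frac1{2\pi}\int_0^{2\pi}(1\pm\cos j\phi)\exp\{\psi_\phi\}\,d\phi=1\pm\frac{(h\psi)^j}{2\,j!}.
$$

Under each of these laws $|1-\mathbb Ee^{i\eta\omega(t)}|\le C_qb\langle\eta\rangle$. The truncation inequality for characteristic functions gives $P(|\omega(t)|>x)\le C_qb/x$. Etemadi's inequality for independent increments, $P(\|\omega\|_\infty>3x)\le3\sup_tP(|\omega(t)|\ge x)$, gives (3.2). ∎

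**Proposition 7 (Symbols).** *Let $f$ be a symbol with $f(k,0)=0$.*

- *a) $\|\{f\}\|_Q\le C|f|_{\Theta_1}$.*
- *b) If also $f(k,k)=0$ and $j\ge2$, then $\|h^jf\|_{QY}\le C^j\,j!\,b^{1-j}\,|f|_{\Theta_\delta^{j-1}}$.*

*Proof.* Only $|k|\le R$ matters, so we first cut $f$ off smoothly in $k$.

a) Write $f=\int e^{ikx}f_x(\eta)\,dx$, where $f_x(0)=0$ and $|f_x|_{\Theta_1}\le C|f|_{\Theta_1}\rho(x)$. Prop. 6, applied to the noise $\exp[\tau\nu_1]$, absorbs $\{\chi f_x\}$. The term $\{(1-\chi)f_x\}$ is the transform of a signed one-jump measure covered by Prop. 5. Integrate over $x$ and use Remark 2.

b) Normalise $|f|_{\Theta_\delta^{j-1}}=1$. Since $f(k,k)=0$,
$$
h^j\chi^{j-1}f=\{f\,\Theta_\delta^{1-j}\}\cdot(h\chi\Theta_\delta)^{j-1}.
$$
This part obeys the bound by a), Prop. 6 and (3.1).

The rest has compact support, so
$$
(1-\chi^{j-1})f=\iint e^{ikx+i\eta(x'-x)}m(x,x')\,dx\,dx',\qquad|m|\le C^j\rho(x)^2\rho(x').
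$$
Both marginals of $m$ vanish, because $f(k,0)=f(k,k)=0$. Consider paths with successive values $x,w,x'$ and jump times $u_1<u_2$ in $I$. Give them the signed density
$$
m(x,x')\,\mathbf 1_{[0,1]}(w)\,j(j-1)(u_2-u_1)^{j-2}|I|^{-j}.
$$
Only the times with $s<u_1<u_2\le t$ contribute to the transform, which therefore equals $h^j(1-\chi^{j-1})f$. The extension of Prop. 5 bounds its norm by $C^j$. ∎

## 4 Splitting a jump

### 4.1 Rearranging one layer

From now on $b$ is sufficiently small and $\delta\le b^2$. For a small constant $\kappa_1$ put
$$
n=\lceil\kappa_1b/\delta\rceil,\qquad v_0=n\delta\in[\kappa_1b,2\kappa_1b].
$$
Let $\xi_i$ have mean $1$, a fixed smooth density supported in $[1/2,3/2]$, and characteristic function $\varphi$. Let $u_i$ be uniform on $I$, with all these variables independent. Define the random clock
$$
\vartheta(t)=\frac1n\sum_{i=1}^n\xi_i\mathbf 1_{u_i\le t}.
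$$
Let $T_v$ be the law of the path $v\vartheta$, and put
$$
\phi_v(\eta)=n\big(\varphi(v\eta/n)-1\big),\qquad\psi=\int_{v_0<|v|<n}\phi_v\,\frac{dv}{v^2}.
$$
Prop. 13 in the Appendix gives
$$
|\psi|_{\Theta_\delta}\le C,\qquad|\phi_v|_{\Theta_\delta}\le Cv_0(|v|/v_0)^{3/4}\quad\text{for }|v|\le v_0. \tag{4.1}
$$
The main error made in splitting a jump will be a multiple of
$$
g=h\chi\psi-\int_{|v|<v_0}\sum_{j=2}^n\binom nj\Big(\frac{h\chi\phi_v}{n}\Big)^j\frac{dv}{v^2}-\int_{v_0<|v|<\sqrt b}\big(1-\sqrt{|v|}\big)(\hat T_v-1)\frac{dv}{v^2}. \tag{4.2}
$$
We write these three terms as $g=g_1-g_2-g_3$.

**Proposition 8 (What a layer absorbs).** *If $\kappa_1$ is small, there are a constant $\kappa\in(0,1]$ and a probability law $Y'\in\mathcal N$ satisfying (3.2) such that*
$$
(1-\kappa bg)Y=\tfrac12(Y+Y')\qquad\text{for }|k|\le R .
$$

*Proof.* By (4.1) and Prop. 6, we have $-g_1Y=w(\tilde Y-Y)$, where $0\le w\le C/b$ and $\tilde Y$ is a probability mixture as in Prop. 6. The same holds for $g_2Y$. Indeed, $\binom njn^{-j}\le1/j!$, so its total weight is at most
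$$
2\int_{|v|<v_0}\sum_{j\ge2}\big(C\kappa_1(|v|/v_0)^{3/4}\big)^j\frac{dv}{v^2}\le C'/b .
$$
The term $g_3Y$ also has this form, with $w\le2/v_0$ and $\tilde Y$ a mixture of the laws $Y\hat T_v$.

Choose $\kappa$ so that $\kappa b$ times the sum of the three weights is at most $1/4$. Then $Y'=(1-2\kappa bg)Y$ is a probability mixture containing $Y/2$, which supplies the atom for the paths $T_v$. The values $|v|>x/3$ have mass at most $12b/x$ in this mixture, so (3.2) holds. ∎

### 4.2 Oscillating paths

Let $S$ be the simple step on $I\times Z$. By reflection we may assume $Z\subset[2z_0,\infty)$, where $0<z_0\le1$. Fix $0<\zeta\le z_0$. Take independent $y_i$ uniform on $[0,\zeta]$ and $z_i$ uniform on $Z$, for $i\in\mathbb Z$.

For $0<d\le1$ let $\gamma$ be the random continuous function whose $i$th cycle consists of four pieces:

1. a plateau of length $1$ at level $y_i$;
2. a linear ascent of length $d$;
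3. a plateau of length $1$ at level $y_i+z_i$;
4. a linear descent of length $1$ to $y_{i+1}$.

For a slope with range $[y,y']$ put $\beta(k)=\int_y^{y'}e^{ikx}dx$. Its mean $B(k)$ is the same for ascents and descents. Put also $U(k)=\mathbb Ee^{iky_0}$.

We run through $\gamma$ at all speeds with a scale-invariant weight, an idea related to the superpositions of pulses in [11]. Constants may now depend on $Z$ and $\zeta$, but not on $d$.

**Proposition 9 (A jump against a staircase).** *If $\kappa_1$ and then $b$ are small, there is $K=\ln(1/d)+O(1)$, with $K=0$ for $d=1$, such that*
$$
KU(\hat S-\hat V)+Bg\ \ge_{QY}\ -Cb^{-1/2}. \tag{4.3}
$$
*When $K>0$, $V$ is a probability step measure on monotone staircases with jump times in $I$. Their total height $z$ is uniform on $Z$, and their jumps are at most $|z|/(nd)$.*

*Proof.* Let $r$ range over one cycle, $\lambda$ over $(0,\infty)$, and weight these parameters by $dr\,d\lambda/\lambda^2$. Put
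$$
\omega(t)=\gamma(r+\lambda\vartheta(t)).
$$
Let $\omega^1$ be the same path driven by only the first summand of $\vartheta$. For fixed $\gamma,r,\lambda$ define the signed measure
$$
D=\big(\operatorname{Law}\omega-\delta_{\omega(0)}\big)-n\big(\operatorname{Law}\omega^1-\delta_{\omega(0)}\big).
$$
We claim that
$$
\mathbb E\iint\hat D\,dr\,\frac{d\lambda}{\lambda^2}=0. \tag{4.4}
$$
The integral converges absolutely. Indeed, $\hat D$ is bounded, and for small $\lambda$ it is $O(\lambda^2)$, except within distance $O(\lambda)$ of a corner, where it is $O(\lambda)$.

To evaluate it, set
$$
G(w)=\mathbb E\int e^{ik\gamma(r)}\big(e^{i\eta(\gamma(r+w)-\gamma(r))}-1\big)dr .
$$
This function is bounded, and it is $O(w^2)$ at $0$ because $\mathbb E\int e^{ik\gamma}\gamma'\,dr=0$. By shift invariance, the first bracket of $D$ contributes
$$
\int_0^\infty\mathbb E\,G\big(\lambda(\vartheta(t)-\vartheta(s))\big)\frac{d\lambda}{\lambda^2}=h\int_0^\infty G(w)\frac{dw}{w^2}.
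$$
The same substitution shows that $n$ times the second bracket contributes the same value. This proves (4.4). We now split it into three parts.

*Coordinates on a slope.* Consider an ascent from $y$ to $y'$. Descents are treated by reflection and give negative speeds. Rescale $r$ to a vertical coordinate $x$, and $\lambda$ to a vertical speed $v$. Then $dr\,d\lambda/\lambda^2=dx\,dv/v^2$. Near the slope, $\omega(t)$ is $x+v\vartheta(t)$ clipped to $[y,y']$.

For $0\le u\le y'-y$, the analogue of $G$ for this slope is
$$
\Gamma(u)=\beta(k)(e^{i\eta u}-1)+\Gamma_1(u),
$$
$$
\Gamma_1(u)=e^{iky}\int_0^u(e^{i\eta w}-1)\,dw+e^{iky'}\int_0^ue^{-ikw}(e^{i\eta w}-e^{i\eta u})\,dw. \tag{4.5}
$$
The function $\Gamma$ vanishes at $\eta=0$. At $\eta=k$ it equals $u(e^{iky'}-e^{iky})$, which is linear in $u$. Write
$$
\nabla_v^j\Gamma=\sum_{i=0}^j(-1)^{j-i}\binom ji\,\mathbb E\,\Gamma\big(v(\xi_1+\dots+\xi_i)/n\big).
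$$
Call a parameter *slow* if, for some slope, $|v|<v_0$ and $r$ lies on that slope or at most $2\lambda$ before it. Call all other parameters *fast*.

*Slow parameters.* The number of clock points in $(s,t]$ is binomial with parameters $n,h$. Newton's formula therefore gives
$$
\int\hat D\,dx=\sum_{j=2}^n\binom njh^j\,\nabla_v^j\Gamma .
$$
Here the term $j=1$, and the term linear in $h_0$, have been cancelled by $\omega^1$. Put
$$
f_j=n^j\nabla_v^j\Gamma-\beta(\chi\phi_v)^j=n^j\nabla_v^j\Gamma_1+\beta(1-\chi^j)\phi_v^j .
$$
For $j\ge2$ this symbol vanishes at $\eta=0$ and at $\eta=k$. Prop. 13 gives
$$
|f_j|_{\Theta_\delta^{j-1}}\le C^jv\big(v_0(v/v_0)^{3/4}\big)^{j-1}.
$$
By Prop. 7 b), for small $\kappa_1$,
$$
\sum_{j\ge2}\frac{\|h^jf_j\|_{QY}}{j!}\le Cv(v/v_0)^{3/4}.
$$
The integral of this bound against $dv/v^2$ over $(0,v_0)$ is $O(1)$. So the slow parameters of the two slopes contribute $Bg_2+O(1)$. Here and below, error terms in transforms are measured in $\|\cdot\|_{QY}$.

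*Fast parameters, second bracket.* Moves which meet a slope with $v_0<|v|<nz_0/2$ contribute $\int\{n\nabla_v^1\Gamma\}\,dv/v^2$. By Prop. 13, the part coming from $\Gamma_1$ is $\{f\}$ with $|f|_{1+\ln\langle\eta\rangle}\le C$. It is $O(1)$ by Prop. 7 a).

The remaining part, summed over both slopes, is $Bg_1+O(1)$. Indeed, both $(1-\chi)\psi$ and the part of $\psi$ coming from $nz_0/2<|v|<n$ have bounded $\Theta_1$-norm.

The other moves go from $r$ to $r+w$, where $w=\lambda\xi_1/n$. Including the factor $n$, their measure is at most $dr\,dw/w^2$. Moves within one plateau contribute nothing. Moves from a low plateau to the next high one all occur here, with mass
$$
\int_0^1\!\!\int_0^1(r+r'+d)^{-2}\,dr\,dr'=\ln(1/d)+O(1).
$$
They contribute this mass times $U(\hat S-1)$.

In every remaining move, $w$ is at least a constant times the length of each slope it meets. Rescale the positions on slopes to $[0,1]$ and integrate out the positions on plateaus. The resulting density is bounded for equal or adjacent pieces, and is $O(m^{-2})$ for pieces at distance $m\ge1$. The slopes have height at least $z_0$, and pairs of distinct levels have bounded densities. Hence the initial value and the jump have a bounded, compactly supported joint density. It is a.e. continuous by dominated convergence, so Prop. 5 applies.

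Altogether, $n$ times the second bracket contributes
$$
\ln(1/d)\,U(\hat S-1)+Bg_1+O(1).
$$

*Fast parameters, first bracket.* Constant paths contribute nothing. We divide the others into three groups.

(i) The speed satisfies $v_0<|v|<\sqrt b$, and the path starts on a slope at vertical distance more than $2|v|$ from its end. It then stays on that slope. For ascents the contribution is
$$
\int B_v(\hat T_v-1)\frac{dv}{v^2},\qquad B_v=\mathbb E\int_y^{y'-2v}e^{ikx}dx .
$$
For small $b$, the function $(B_v-(1-\sqrt v)B)\hat p$ is the transform of a density between $0$ and $C\sqrt v\,p$. So both slopes together give $Bg_3+O(b^{-1/2})$, plus a term which is positive after convolution with $p$.

(ii) We have $\lambda<1/2$, and the interval $[r,r+\lambda\vartheta(1)]$ contains the ascent. These paths have mass
$$
K=\mathbb E\int_0^{1/2}(\lambda\vartheta(1)-d)_+\frac{d\lambda}{\lambda^2}=\ln(1/d)+O(1),
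$$
which is zero for $d=1$. Each equals $y_i$ plus $z_i$ times a staircase from $0$ to $1$ which is independent of the levels. This defines $V$, and the contribution is $KU(\hat V-1)$.

(iii) All remaining paths have total mass $O(b^{-1/2})$. The range $\lambda>1/2$ has mass $O(1)$. For $\lambda<1/2$ the path meets one slope without crossing it. The possible $x$ have bounded measure, so $|v|>\sqrt b$ gives $O(b^{-1/2})$. For $v_0<|v|<\sqrt b$ they have measure at most $4|v|$, which gives $O(\ln(1/b))$. By Remark 2, this group contributes a positive measure plus $O(b^{-1/2})$.

The positive measures in (i)–(iii) have lower semicontinuous densities. To see this, split the parameters according to the pieces of $\gamma$ visited at successive clock times. Up to null sets, the parts are open. Each value on a slope has its own free position, and each plateau has its own free level. So the distinct successive values are a submersion of the parameters, and submersions preserve lower semicontinuous densities.

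Thus $V$ is a step measure. If $P$ is the transform of the sum of the positive terms in (i) and (iii), then $(P+1)\hat p\in\mathcal N$, the added $1$ supplying the atom. Inserting the three parts into (4.4) gives
$$
KU(\hat S-\hat V)+Bg=P+O(b^{-1/2}),
$$
which proves (4.3). ∎

### 4.3 Splitting inside a mixture

The factors $U$ and $B$ in (4.3) make the correction depend on the position. We remove them, so that the same $p$ can be used for arbitrarily many layers. Take $d=n^{-1/2}$. For small $b$ we then have $K\ge\frac15\ln(1/\delta)$, and the jumps of $V$ are $O(n^{-1/2})$. Put $Q'=Q\exp[\tau\rho]$.

**Proposition 10 (One move).** *Let $H$ be a finite positive combination of boxes. There are $C,\kappa'>0$ such that the following holds for all small $b$ and all $\delta\le b^2$. Let $F$ be a step measure with atom $f_0>0$, let $0\le w\le\kappa'f_0\,b\ln(1/\delta)$, and put*
$$
F^+=(1-C\sqrt b)F+w\,H*(V-S).
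$$
*Then*
$$
\hat FYQ'-\tfrac12\hat FY'Q'-\tfrac12\hat F^+YQ'\in\mathcal N. \tag{4.6}
$$

*Proof.* Choose $\zeta$ so small that $\hat p/U$ is admissible. Take also a second function $\gamma$, with $d=1$ and with all levels very close to $0$. Denote its function $B$ by $B_0$, so that $B_0/B_0(0)$ is close to $1$. For a large constant $M$, Remark 2 shows that
$$
\hat p/U,\qquad(M-B/U)\,\hat p/B_0,\qquad\hat p/B_0
$$
are all admissible.

Apply Prop. 9 with the first of these to the original $\gamma$, and with the other two to the second $\gamma$. Use one $\kappa_1$, and hence one $g$, in all three applications. Admissible functions are comparable, so we can add the first two inequalities. Together with the third, this gives
$$
K(\hat V-\hat S)\le_{QY}Mg_+,\qquad0\le_{QY}g_+,\qquad\text{where } g_+=g+C_1b^{-1/2}.
$$

Multiply the first relation by $\hat H+\epsilon\in\mathcal N$, where $0<\epsilon\le1$. By Prop. 5, $\hat H+\epsilon\le_{\exp[\tau\rho]}C_H$ for a constant $C_H$. For small $\epsilon$ we also have $\epsilon K(\hat S-\hat V)\le_{Q'}1$. After increasing $C_1$ we obtain
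$$
K\hat H(\hat V-\hat S)\le_{Q'Y}MC_H\,g_+ .
$$
Since $\hat F-f_0/2\in\mathcal N$, we have $\hat Fg_+\ge_{Q'Y}f_0g_+/2$. Therefore, for $w\le\kappa bf_0K/(MC_H)$,
$$
\kappa b\,\hat Fg\ \ge_{Q'Y}\ \tfrac w2\hat H(\hat V-\hat S)-\kappa C_1\sqrt b\,\hat F .
$$
Prop. 8 gives $\hat FY=\frac12\hat FY'+(\frac12\hat F+\kappa b\hat Fg)Y$ for $|k|\le R$, and (4.6) follows. ∎

## 5 Twins for Lévy processes

Assume (2.1), with $\ell\le1$ without loss of generality. We first choose $\delta_m$, for large $m$, so that
$$
\ell(\delta_m)\ge2^{-m},\qquad\sum_m2^{-m}\ln(1/\delta_m)=\infty. \tag{5.1}
$$
If $\ell(0^+)>0$, take $\delta_m=\exp(-2^m)$. Otherwise take $\delta_m=2\inf\{x:\ell(x)>2^{-m}\}$. The sum then diverges by (2.1), because $\ell\le\sum_{m\ge1}2^{-m}\mathbf 1_{\ell>2^{-m}}$. We keep only the indices with $\delta_m\le8^{-m}$, since the others contribute a finite sum.

These layers fit inside the Lévy measure:
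$$
\nu_*:=\rho+\nu_1+\sum_m2^{-m}\nu_{\delta_m}\le C\nu. \tag{5.2}
$$
Indeed, Potter's bound [12, Thm. 1.5.6] gives $(x/y)^{1/8}\le C\ell(x)/\ell(y)$ for $x\le y\le1$. This handles $\rho+\nu_1$. In the sum $\sum_m2^{-m}(1\wedge x/\delta_m)^{1/4}$, the terms with $2^{-m}\le\ell(x)$ add up to at most $2\ell(x)$. Each other term has $x<\delta_m$ and is at most $C2^m\ell(x)^2$, so these add up to $O(\ell(x))$ too.

Let $\pi_\tau$ be the symmetric infinitely divisible law with Lévy density $\tau\nu_*$. Put $\Lambda_\tau=\pi_\tau*A_{\tau\nu_*}$, with $\pi_\tau$ placed on constant paths. Let $\mathcal N_+$ consist of mixtures of the measures $\mu*\Lambda_\tau$, where $\mu\in\mathcal N$ and $\tau>0$. Write $J(\omega)$ for the largest absolute jump of $\omega$.

**Proposition 11 (One round).** *Let $\mu\in\mathcal N_+$ be a probability law and let $\epsilon>0$. There are $\mu'\in\mathcal N_+$ with $\hat\mu'=\hat\mu$, and a coupling $(\omega,\omega')$ of $\mu$ and $\mu'$, such that with probability at least $1-\epsilon$,*
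$$
J(\omega')\le\epsilon,\qquad\|\omega'-\omega\|_\infty\le J(\omega)+\epsilon .
$$

*Proof.* It suffices to prove this with a fixed multiple of $\epsilon$, for one component $\delta_x*F*A_a*\Lambda_{2\tau}$. The measures $\Lambda_\tau$ form a convolution semigroup in $\mathcal N$, so we may take $\tau$ as small as we like.

Move the jumps of $A_a$ larger than $\epsilon$ into $F$. The factors $\delta_x$, $A_a$ and one copy of $\Lambda_\tau$ will be common to $\omega$ and $\omega'$. This copy ensures that $\mu'\in\mathcal N_+$, and for small $\tau$ it has a jump larger than $\epsilon$ with probability below $\epsilon$. The remaining factor has transform
$$
\hat F\,\hat\pi_\tau\exp[\tau\rho+\tau\nu_1]\prod_mY_m,\qquad Y_m=\exp[b_m\nu_{\delta_m}],\quad b_m=\tau2^{-m}.
$$
To *discard* a summand belonging to $\mathcal N$ will mean to leave it in $\mu'$ unchanged and count its mass as failure of the coupling.

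*Preparation.* The law $\pi_\tau$ has a continuous density, because $\hat\pi_\tau$ is integrable. This density is at least a constant times $\rho$, because $\nu_*\ge\rho$.

Convolving $\rho$ with a non-negative band-limited Schwartz function and normalising gives a band-limited probability density $\varrho\asymp\rho$. Put $\varrho_\sigma(x)=\varrho(x/\sigma)/\sigma$ and
$$
p=(1-\epsilon)\,(\pi_\tau\mathbf 1_{[-M,M]})*\varrho_\sigma .
$$
This function is admissible for some $R$, and for large $M$ its mass exceeds $1-2\epsilon$. For small $\sigma$ we have $p\le\pi_\tau$. On $[-2M,2M]$ this follows from the uniform convergence $\pi_\tau*\varrho_\sigma\to\pi_\tau$. Outside that interval, $p\le C\sigma^{q+1}\rho$.

Discard the part $\pi_\tau-p$. Discard also a part of $F$ of mass below $\epsilon$, including a little of its atom. We may thus assume that $F$ is a finite combination of boxes with a positive atom.

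*Splitting.* We treat the finitely many simple steps of these boxes one after another. Let $S$ be the current step. Its box, with some steps possibly already replaced by staircases, is a multiple of $H*S$. By discarding an arbitrarily small mass, again including a little of the atom, we make $H$ a finite combination of boxes.

Apply Prop. 10 to consecutive unused layers, starting from a large index. Each time, take the largest permitted $w$ which leaves the coefficient of $H*S$ non-negative, and discard the term (4.6). The retained terms describe a fair coin. On one side $F$ stays and $Y_m$ becomes $Y_m'$. On the other, $Y_m$ stays and $F$ becomes $F^+$.

The discarded mass is at most $C\sum\sqrt{b_m}$, summed over the layers used. It is arbitrarily small if we start late enough. The atom then stays above half its initial value, and all the new jumps are below $\epsilon$.

By (5.1), the sum of $b_m\ln(1/\delta_m)$ over the successful tosses diverges almost surely. So the coefficient of $H*S$ reaches zero after finitely many layers. Stop at a large deterministic index and discard the unfinished outcomes. In each finished outcome, proceed to the next simple step. We can arrange that the total mass discarded during splitting is below $\epsilon$.

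*Coupling.* In a retained outcome, every original jump of $F$ has become a monotone staircase in its own time interval. The total height under $V$ has the same law as under $S$. So turning the staircases back into simple steps gives a measure dominated by the original $p\otimes F$.

We can therefore couple the retained part with $\omega$ so that the initial values, boxes and heights agree. The time intervals of a box are disjoint, so the two step paths differ by at most $J(\omega)$.

It remains to bound the noises. By (3.2) with $x=\sqrt{b_m}$, the layers $Y_m$ or $Y_m'$ add up to a path of size $O(\sqrt\tau)$, except with probability $O(\sqrt\tau)$. The constants here depend only on $q$. The noise $A_{\tau\rho+\tau\nu_1}$ also tends to zero uniformly in probability as $\tau\to0$. For small $\tau$ both bounds follow. Couple the remaining mass arbitrarily. ∎

*Proof of Proposition 1.* An independent Brownian motion can be added at the end, so assume there is none. For $T>0$, the law of $(L_{T+Tt})_{0\le t\le1}$ belongs to $\mathcal N_+$ by (5.2).

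Apply Prop. 11 repeatedly with tolerances $\epsilon2^{-j}$, $j\ge1$, and join the couplings into a sequence $\omega_0,\omega_1,\dots$. By the Borel–Cantelli lemma, almost surely for all large $j$,
$$
J(\omega_j)\le\epsilon2^{-j},\qquad\|\omega_{j+1}-\omega_j\|_\infty\le\epsilon2^{1-j}.
$$
So $\omega_j$ converges uniformly to a continuous path $\omega_\infty$, which has the two-time laws of $\omega_0$. Moreover, with probability at least $1-\epsilon$,
$$
\|\omega_\infty\|_\infty\le3\|\omega_0\|_\infty+2\epsilon. \tag{5.3}
$$

Do this for $T=2^i$, $i\in\mathbb Z$, with $\epsilon=T\wedge1$. Let $(X_{2^i})_i$ have the law of $(L_{2^i})_i$. Given these values, fill in the intervals independently, using the conditional laws of the continuous pieces given their endpoints.

Pairs of times in one interval have the correct law. For $s\in[2^i,2^{i+1}]$ and $t\in[2^j,2^{j+1}]$ with $i<j$, the sequence
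$$
X_s,\ X_{2^{i+1}},\ \dots,\ X_{2^j},\ X_t
$$
is a Markov chain with the same laws of consecutive pairs as for $L$. So $[X_s,X_t]$ has the correct law too.

Finally put $X_0=0$. For small $T$ we have $P(\sup_{t\le2T}|L_t|>T^{1/3})\le CT^{1/3}$. Together with (5.3) and the Borel–Cantelli lemma, this gives continuity at $0$. ∎

## 6 Conclusions

For the symmetric Lévy processes of Prop. 3, the classical codifference is already the best possible pairwise witness of jumps. If the jumps have bounded variation, it determines their mean intensity among all càdlàg processes for which it is defined. If they have unbounded variation, some continuous process has the same two-time laws, and no new variant of the codifference of a pair of observations can help. Three times are then both necessary and sufficient.

The construction has limits. It needs a power-law lower bound on the tails, because $p$ is band-limited, so it does not cover exponentially tempered flights. We have not found the criterion for general oscillating or singular Lévy measures. We also do not claim that the twin is Markov, infinitely divisible or a Gaussian mixture.

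## Appendix A. Symbol estimates

**Proposition 12 (Symbols as Lévy exponents).** *Let $\psi(\eta)$ be a symbol with $\psi(0)=0$ and $|\psi|_{\Theta_\delta}\le1$. Then $\psi(\eta)=\int(e^{i\eta z}-1)m(z)\,dz$, where $m$ is real, continuous away from $0$, and $|m|\le C_q\nu_\delta$.*

*Proof.* With a smooth even dyadic partition of unity, write $\psi=\sum_{i\ge0}\psi_i$, where $\psi_i$ is supported in $\langle\eta\rangle\asymp2^i$. The inverse Fourier transform $m_i$ of $\psi_i$ is real and has integral zero. Integration by parts gives
$$
|m_i(z)|\le C_q2^i\Theta_\delta(2^i)(1+2^i|z|)^{-3q-6}.
$$
Summing, $\sum_i|m_i(z)|$ is at most $C_q\Theta_\delta(1/z)/|z|$ for $|z|\le1$, and at most $C_q|z|^{-3q-6}$ for $|z|>1$. Both bounds are $O(\nu_\delta)$. Since $\int(1\wedge|z|)\nu_\delta\,dz<\infty$, we may sum under the integral. ∎

**Proposition 13 (Clock estimates).** *The bounds (4.1) hold. Moreover, put $W_v=1\wedge(v\langle\eta\rangle/n)$. For $0<v\le n$ and $j\ge1$, the function $\Gamma_1$ given by formula (4.5) satisfies*
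$$
|\nabla_v^j\Gamma_1|_{W_v^{\max(j-1,1)}}\le C^jv/n, \tag{A.1}
$$
*and for $v\le v_0$,*
$$
nW_v\le Cv_0(v/v_0)^{3/4}\,\Theta_\delta . \tag{A.2}
$$

*Proof.* For $\langle\eta\rangle\le1/\delta$, (A.2) follows from $v\le v_0^{1/4}v^{3/4}$. For larger $\eta$, use $nW_v\le(v\langle\eta\rangle)^{3/4}n^{1/4}$ and $n=v_0/\delta$.

Since $\varphi$ is a Schwartz function with $\varphi(0)=1$, we have $|\phi_{\pm v}|_{nW_v}\le C$. This gives the second bound in (4.1). Next,
$$
\psi(\eta)=2\int_\delta^1(\operatorname{re}\varphi(u\eta)-1)\,u^{-2}du .
$$
Its symbol norm is bounded for the weight $\int_\delta^1(1\wedge u^2\langle\eta\rangle^2)u^{-2}du$. This weight is at most $C\min(\langle\eta\rangle,1/\delta)\le C'\Theta_\delta$, which gives the first bound.

For (A.1), put $u=v/n$. By scaling,
$$
\nabla_v^j\Gamma_1=u\big(e^{iky}\Phi(u\eta)+e^{iky'}\Phi'(uk,u\eta)\big).
$$
Here $\Phi(\theta)$ and $\Phi'(\sigma,\theta)$ are the averaged $j$th differences in $T$, with steps $\xi_1,\dots,\xi_j$, of
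$$
\frac{e^{i\theta T}-1}{i\theta}-T\qquad\text{and}\qquad\frac{e^{i(\theta-\sigma)T}-1}{i(\theta-\sigma)}-\int_0^1Te^{i(\theta-w\sigma)T}dw .
$$
Both are entire, and bounded by $C^j$ on any fixed polydisc. The Taylor terms of degree $m$ in $(\sigma,\theta)$ carry the factor $T^{m+1}$, and there is no term with $m=0$. So $\Phi$ and $\Phi'$ vanish at the origin to order at least $\max(j-1,1)$. Cauchy's estimates give (A.1) for $u\langle\eta\rangle\le4R+2$.

In the remaining range, $|\theta|\ge2|\sigma|+1$ at $(\sigma,\theta)=(uk,u\eta)$. The expectations over $T=\xi_1+\dots+\xi_i$, $i\le j$, involve only $\varphi^i$, its derivative and the displayed denominators. Hence $\Phi$, $\Phi'$ and their $\sigma$-derivatives have $m$th $\theta$-derivatives bounded by $C^j|\theta|^{-m}$. This gives (A.1) there as well. ∎

## References

[1] G. Samorodnitsky and M. S. Taqqu, *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.

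[2] A. Wyłomańska, A. Chechkin, J. Gajda and I. M. Sokolov, "Codifference as a practical tool to measure interdependence," *Physica A*, vol. 421, p. 412, 2015.

[3] J. Ślęzak, "Codifference as a measure of dispersion and dependence for mixture models," arXiv:2512.13928, 2025.

[4] Y. Kasahara, M. Maejima and W. Vervaat, "Log-fractional stable processes," *Stoch. Process. Appl.*, vol. 30, pp. 329–339, 1988.

[5] G. Samorodnitsky and M. S. Taqqu, "(1/α)-self similar α-stable processes with stationary increments," *J. Multivar. Anal.*, vol. 35, pp. 308–313, 1990.

[6] H. Föllmer, C.-T. Wu and M. Yor, "On weak Brownian motions of arbitrary order," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 36, pp. 447–487, 2000.

[7] M. Beiglböck, G. Lowther, G. Pammer and W. Schachermayer, "Faking Brownian motion with continuous Markov martingales," arXiv:2109.12927, 2021.

[8] N. N. Chentsov, "Weak convergence of stochastic processes whose trajectories have no discontinuities of the second kind and the 'heuristic' approach to the Kolmogorov–Smirnov tests," *Theory Probab. Appl.*, vol. 1, pp. 140–144, 1956.

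[9] K. Sato, *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.

[10] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.

[11] R. Cioczek-Georges and B. B. Mandelbrot, "A class of micropulses and antipersistent fractional Brownian motion," *Stoch. Process. Appl.*, vol. 60, pp. 1–18, 1995.

[12] N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation*. Cambridge University Press, 1987.
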